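# How Likely is Ambiguous Recovery from Selection Bias?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a sample is selected on a discrete variable $W$, and that two other variables $X$ and $Y$ are independent in the population. Evans and Didelez showed that the population is then generically determined up to finitely many possibilities, provided that $d_w \le (d_x-1)(d_y-1)+1$. We ask how often more than one possibility remains when the population is drawn uniformly at random, subject to the independence. The answer is non-trivial only when the inequality is an equality. For binary variables the probability is exactly $1/6$, and it is $1/2$ if the effects of $X$ and $Y$ on $W$ are monotone. For large tables exponentially many populations can fit the same data. Nevertheless, when $d_x$ and $d_y$ are of comparable size, we prove that the probability of any ambiguity is asymptotic to $(\pi d_w\log d_w)^{-1/2}$. We also find the limiting distribution of the error made by choosing the wrong population.

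## 1 Introduction

A case-control study reveals the distribution of the covariates within each level of the outcome $W$, but not the distribution of $W$. Evans and Didelez [9] observed that a known independence can supply what is missing: one looks for the weights $p(w)$ under which the observed tables $p(x,y\mid w)$ mix to a product distribution. The equations are quadratic, so they may have several solutions.

**Example 1.1.** Let all three variables be binary, with conditional tables

$$
p(x,y\mid W=0)=\frac1{63}\begin{pmatrix}18&16\\16&13\end{pmatrix},\qquad
p(x,y\mid W=1)=\frac1{17}\begin{pmatrix}2&4\\4&7\end{pmatrix}.
$$

A prevalence of $17/80$ makes $X$ and $Y$ independent and uniform, with risks $0.1, 0.2, 0.2, 0.35$. A prevalence of $187/250$ also makes them independent, now with mean $0.6$. No sample, however large, can decide between 21% and 75%.

Two solutions require a form of Simpson's paradox, and [9] cites Pavlides and Perlman [15] for the view that this is rare. Their probability of $1/60$ refers to an unrestricted random table, however, and here the margin is known to be independent. For larger tables the number of complex solutions grows exponentially, so one might expect ambiguity to become the rule.

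In this paper we compute the relevant probabilities. Ambiguity is common for binary variables. For large tables it becomes rare, though only slowly.

### 1.1 Previous Work and Set-Up

Finiteness of the solution set is proved in [9, Lemma 4.1], and Armen and Evans [1] study the constraints that survive selection. The recovery problem is an instance of finding a rank-one matrix planted in a linear subspace. Dastidar, Weicht and Wein [7] give algorithms for that problem and review its identifiability threshold. These results concern generic behaviour. At the threshold, the number of valid populations takes different values on different open sets, and we want the probabilities of those sets.

Expected numbers of real or positive roots are known for various rotation-invariant Gaussian systems [8, 13], and Breiding, Eggleston and Rosana [5] study real rank-one matrices in a uniformly random subspace. Our system has a planted root, is not rotation invariant, and counts only roots inside a random simplex. We know of no earlier result on the probability of ambiguity. Our main tool is the Kac–Rice formula [2].

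Write $m=d_x$, $n=d_y$ and $d=d_w$ for the numbers of levels, and put $N=mn$ and $l=(m-1)(n-1)$. All distributions are strictly positive, and $p(x,y\mid w)$ is observed exactly.

Section 2 defines the probability of ambiguity. Section 3 treats binary variables, and Section 4 contains the main theorem. Section 5 discusses its scope, and two technical lemmas are proved in the appendix.

## 2 Ambiguity

Let $X\perp\!\!\!\perp Y$ under $p$. The *fibre* of $p$ is the set of distributions $q$ under which $X\perp\!\!\!\perp Y$ and $q(x,y\mid w)=p(x,y\mid w)$. Let $\nu$ be its cardinality. Recovery is *ambiguous* if $\nu\ge2$.

Let $K$ be the $N\times d$ matrix with entries $p(w\mid x,y)$. We regard vectors in $\mathbb R^N$ as $m\times n$ tables.

**Lemma 2.1.** *The fibre is in bijection with the positive vectors $t\in\mathbb R^d$, taken up to scale, for which the table $Kt$ has rank one.*

*Proof.* The distributions with the right conditionals are $q(x,y,w)\propto t_w\,p(x,y,w)$. Their margins are $q(x,y)\propto p(x)p(y)(Kt)_{xy}$. □

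If $p(x,y,w)$ is uniform on the simplex, as in [15], then the rows of $K$ are independent and uniform, and they are independent of the margin $p(x,y)$. Conditioning on that margin therefore leaves the law of $K$ unchanged. **From now on the rows of $K$ are independent and uniform on the simplex.** The margins $p(x)$ and $p(y)$ are arbitrary.

If $d>l+1$ then $\nu=\infty$ almost surely [9]. If $d\le l$ then $\nu=1$ almost surely, because a rank-one matrix and at most $l-1$ generic matrices span no other rank-one matrix, up to scale ([10, Theorem 4.6.14]; see [7, Section 1]). We therefore assume that $d=l+1$.

The worst case is given by a classical argument; compare the construction of games with many equilibria in [12].

**Proposition 2.2.** *Almost surely $\nu\le\binom{m+n-2}{m-1}$, and equality has positive probability.*

*Proof.* The bound is the degree of the Segre variety. A generic linear space of complementary dimension through one of its points meets it in a finite set.

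For equality, number the levels from zero and take distinct $\theta_1,\dots,\theta_{m+n-2}\in(0,1)$. The real tables $T$ with

$$\sum_{x,y} T_{xy}s^{x+y}=\prod_j(1-\theta_j+\theta_js)$$

form an affine space of dimension $l$, whose direction space does not depend on $\theta$. Its rank-one members correspond to the ways of dividing the factors into groups of sizes $m-1$ and $n-1$. Each is a transverse intersection, since the two resulting polynomials are coprime. As all $\theta_j\to1/2$, these tables converge to a single positive table.

Fix small tables $E_1,\dots,E_d$ that span the direction space and sum to zero. Let $T$ be one of the rank-one tables, and put $p(x,y,w)=(T+E_w)_{xy}/d$. For $\theta$ close to $1/2$ this is positive, and all the rank-one tables are interior to the simplex with vertices $T+E_w$. By transversality they persist when $K$ is perturbed. □

## 3 Binary Variables

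Let $m=n=d=2$, and let $R_{xy}=p(W=1\mid x,y)$. Call the effects *monotone* if the effect of each of $X$ and $Y$ on the risk has the same sign at both levels of the other.

**Theorem 3.1.** *Recovery is ambiguous with probability $1/6$. Given that the effects are monotone, it is ambiguous with probability $1/2$.*

*Proof.* Let $\bar R$ have entries $1-R_{xy}$. The quadratic form $\det(t_0\bar R+t_1R)$ vanishes at $t_0=t_1$, so it equals

$$(t_1-t_0)(t_1\det R-t_0\det\bar R).$$

Up to a null set, ambiguity therefore means that $\det R$ and $\det\bar R$ have the same sign. The two signs are equally likely.

Let $a<b$ be the off-diagonal entries of $R$, and put $c=R_{00}$. Both determinants are positive if and only if

$$\frac{ab}{c}<R_{11}<1-\frac{(1-a)(1-b)}{1-c}.$$

The upper limit minus the lower is $(c-a)(b-c)/\{c(1-c)\}$. Allowing for the two signs and the two orders of the off-diagonal entries gives

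$$P(\nu\ge2)=4\int_{a<c<b}\frac{(c-a)(b-c)}{c(1-c)}\,da\,db\,dc=\int_0^1c(1-c)\,dc=\frac16 .$$

The interval is non-empty only if $a<R_{00}<b$, and by symmetry the same restriction holds for $R_{11}$. So ambiguity requires the largest and smallest risks to lie on one diagonal. This is equivalent to monotonicity, and has probability $1/3$. □

## 4 Large Tables

**Theorem 4.1.** *Let $d=(m-1)(n-1)+1\to\infty$, with $m/n$ bounded away from zero and infinity. Then*

$$P(\nu\ge2)\sim\frac1{\sqrt{\pi d\log d}},\qquad P(\nu\ge3)=O\big((d\log d)^{-3/2}\big).$$

*Given $\nu=2$, let $q$ be the other member of the fibre. Then $\max_w|q(w)/p(w)-1|$ converges in distribution to the uniform law on $(0,1)$.*

Throughout the proof $d$ is large, and $N-l=m+n-1=O(\sqrt d)$. The constants $C,c>0$ may change from line to line, and may depend on the bounds on $m/n$. We write $|\cdot|$ for the Euclidean norm and put $L=\sqrt d\log d$. A quantity is *negligible* if it is $O(d^{-j})$ for every $j$.

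### 4.1 A Quadratic System

Decompose each table orthogonally as $z=z^++z^\times$. The additive part is $z^+_{xy}=\gamma+a_x+b_y$, where $\sum a_x=\sum b_y=0$. The interaction $z^\times$ lies in the $l$-dimensional space $\mathcal I$ of tables with zero row and column sums. Put $Q(z)=ab^\top\in\mathcal I$, and let $Q(z,z')$ be the associated symmetric bilinear map. Then

$$|Q(z,z')|\le |z^+|\,|z'^+|/\sqrt N. \tag{1}$$

Let $G$ have entries $dK_{iw}-1$. Its rows lie in $H=\{v\in\mathbb R^d:\sum v_w=0\}$, which also has dimension $l$. Scale $t$ so that the entries of $Kt$ have mean one. Then $t_w=1-\gamma(G\tau)+d\tau_w$ for a unique $\tau\in H$, and $Kt=1-\gamma(G\tau)+G\tau$. This table has rank one exactly when it is the product of its row and column means, that is, when

$$\Phi(\tau):=(G\tau)^\times-Q(G\tau)=0 .$$

The true population is $\tau=0$. Otherwise write $\tau=\rho v$ with $\rho>0$ and $|v|=1$, and put $z=Gv$ and $M(v)=\max_w(-v_w)$. By Lemma 2.1, $\nu-1$ is the number of *solutions* of

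$$z^\times=\rho\,Q(z),\qquad \rho\,\{dM(v)+\gamma(z)\}<1, \tag{2}$$

where the inequality expresses $t>0$. The derivative of $\Phi$ at $\tau$ is

$$J_\tau u=(Gu)^\times-2Q(G\tau,Gu).$$

At a solution, $J_\tau v=-\rho\,Q(z)$.

### 4.2 Comparison with a Gaussian Matrix

The first lemma restricts where solutions can lie.

**Lemma 4.2.** *There is an event $\Omega$ with $P(\Omega^c)\le e^{-L}$ on which the following holds. If $v\in H$ is a unit vector and $z=Gv$ has rank at most six, then*

$$\|v\|_\infty^2\le CL/d,\qquad |z^+|\le Cd^{1/4}\log d .$$

*If in addition $\|z^\times\|_\infty\le2+3d^{-2/5}|z^\times|$, then $|z|\le Cd^{1/4}\log d$ and $\|z\|_\infty\le C\log d$.*

For $k\in\{1,2\}$, a *frame* is a $d\times k$ matrix $F$ with orthonormal columns in $H$. It is *flat* if its rows satisfy $|f_w|\le d^{-1/5}$. An $N\times k$ matrix $S$ is *small* if its rows satisfy $\max|s_i|\le d^{0.01}$ and $\sum|s_i|^2\le d^{0.52}$.

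We write $\varphi$ for the standard Gaussian density in any dimension, and $\operatorname{vol}(A)=\det(A^\top A)^{1/2}$. The symbols $\mathbb P$ and $\mathbb E$ refer to a uniformly random frame, together with independent standard Gaussian additive tables $z^+$ and $z'^+$.

**Lemma 4.3.** *We have $\mathbb P(F\text{ flat})\to1$. There is a function $\delta(F)\ge0$, with $\mathbb E[e^{C\delta};F\text{ flat}]\to1$ for every $C$, such that the following holds. If $F$ is flat and $S$ is small, then the density of $GF$ at $S$ is*

$$\varphi(S)\exp\{k+k^2/4+O(\delta)\}.$$

*If also $\tau$ lies in the span of $F$ and $|\tau|\le d^{-1/5}$, then*

$$E\big[(\det J_\tau)^2\mid GF=S\big]=(l-k)!\,\operatorname{vol}(J_\tau F)^2\exp\{-k-1+O(\delta)\}.$$

Here $J_\tau F$ is determined by $F$, $S$ and $\tau$. The two lemmas are proved in the appendix.

For $k=2$ the two constant corrections cancel. The Kac–Rice formula ordinarily involves $|\det J_\tau|$, which is harder to average than its square. We will add an auxiliary unknown to obtain both the square and $k=2$.

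### 4.3 Counting Solutions

We use the Kac–Rice formula in the following form. Consider equations in one or two linearly independent vectors $\tau_j\in H$, which prescribe the tables $(G\tau_j)^\times$ as polynomial functions of the tables $(G\tau_j)^+$. Almost surely all their roots are non-singular. The expected number of roots in a measurable set is an integral over the $\tau_j$ and the additive parts. The integrand is the density of $(G\tau_j)_j$ at the prescribed value, times the conditional mean of the absolute Jacobian determinant.

These assertions follow from Sard's theorem and the area formula. Indeed, the pairs $(G,(\tau_j))$ satisfying the equations form a smooth manifold, and $G$ has a density.

*Proof of Theorem 4.1.* Fix a rank-one unit table $e\in\mathcal I$ with entries $O(d^{-1/2})$. Call $(v,z^+)$ *typical* if

$$M(v)\ge\sqrt{\tfrac{\log d}{d}},\quad |\gamma|\le1,\quad \big||Q(z)|-1\big|\le d^{-1/5},\quad \|Q(z)\|_\infty\le d^{-2/5},\quad |\langle Q(z),e\rangle|\le d^{-2/5}.$$

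Under $\mathbb P$, the vectors $\sqrt n\,a$ and $\sqrt m\,b$ are centred standard Gaussian samples, and $v$ is a centred and normalized one. Gaussian tail bounds show that atypical pairs have negligible probability. Also $M(v)$ and $\|v\|_\infty$ are both $(1+o(1))\sqrt{2\log d/d}$ in probability. By (2), a typical solution has $\rho\le\rho_0:=2/\sqrt{d\log d}$.

*Step 1: atypical solutions.* At a solution, $z$ has rank at most three. On $\Omega$, therefore, $v$ is flat and $|\gamma|\le1$. Since $dM(v)\ge\|v\|_1/2\ge1/(2\|v\|_\infty)$, we have $\rho\le d^{-1/5}$. Then $|z^\times|\le1$ by (1), so $z$ is small by Lemma 4.2.

In the coordinates $(\rho,v,z^+)$, the Kac–Rice integrand is $\rho^{-1}$ times the density of $Gv$ at $z$, times $E[|\det J_\tau|\mid Gv=z]$. Apply Cauchy–Schwarz and Lemma 4.3 with $k=1$. We have $|J_\tau v|=\rho|Q(z)|$, and the sphere area satisfies $|\mathbb S^{l-1}|\sqrt{l!}\le d^C(2\pi)^{l/2}$. Hence the expected number of atypical solutions on $\Omega$ is at most

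$$d^C\,\mathbb E[e^{C\delta};\ v\text{ flat},\ (v,z^+)\text{ atypical}].$$

This is negligible, by Cauchy–Schwarz again.

*Step 2: coordinates for two vectors.* Write $\tau=\rho v$ and $\tau'=\alpha v+\beta u$, where $\beta>0$ and $F=(v,u)$ is a frame. Put $GF=(z,z')$. Then

$$d\tau\,d\tau'=\rho^{l-1}\beta^{l-2}\,d\rho\,d\alpha\,d\beta\,dv\,du .$$

Passing from $(G\tau,G\tau')$ to $(z,z')$ contributes $(\rho\beta)^{-N}$ from the density and $(\rho\beta)^{N-l}$ from the additive parts. Moreover,

$$|\mathbb S^{l-1}|\,|\mathbb S^{l-2}|\,(l-2)!\,(2\pi)^{-l}=1/\pi .$$

Suppose that the conditional mean of the absolute Jacobian is $(l-2)!\,V\exp\{-3+O(\delta)\}$. By Lemma 4.3, the expected number of roots with $F$ flat and $GF$ small is then

$$\frac1\pi\,\mathbb E\int e^{O(\delta)}\,\exp\Big\{-\frac{|z^\times|^2+|z'^\times|^2}{2}\Big\}\;V\;\frac{d\rho\,d\alpha\,d\beta}{\rho\beta^2}, \tag{3}$$

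with the integral restricted to the roots being counted.

*Step 3: the first moment.* Let $Z$ be the number of typical solutions. Attach to each the unique $\tau'$ with $J_\tau\tau'=e$. It is not parallel to $\tau$, because $Q(z)$ is not parallel to $e$. The joint system in $(\tau,\tau')$ has a block triangular Jacobian, with determinant $(\det J_\tau)^2$.

Put $\lambda_1=1/\beta$ and $\lambda_2=\alpha\rho/\beta$. The new equation reads

$$J_\tau u=\lambda_1e+\lambda_2Q(z),\qquad\text{or}\qquad z'^\times=\lambda_1e+\lambda_2Q(z)+2\rho\,Q(z,z'). \tag{4}$$

Thus $z'$ has rank at most six. On $\Omega$ the last term in (4) has norm $o(1)$, by (1) and Lemma 4.2. The tables $e$ and $Q(z)$ are nearly orthonormal, with entries at most $d^{-2/5}$, so the second part of that lemma also applies. Hence on $\Omega$ the frame $F$ is flat and $GF$ is small.

Let $Z'$ count the typical solutions with these two properties. Then $Z'=Z$ on $\Omega$, and $Z'\le2^{m+n}$ by Proposition 2.2. Since $2^{m+n}e^{-L}$ is negligible, so is $EZ'-E[Z;\Omega]$.

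By Lemma 4.3, formula (3) gives $EZ'$ with

$$V=\operatorname{vol}(J_\tau F)^2=(1+o(1))\rho^2/\beta^2,\qquad V\,\frac{d\alpha\,d\beta}{\rho\beta^2}=(1+o(1))\,\lambda_1\,d\lambda_1\,d\lambda_2 .$$

Uniformly on the domain of integration,

$$|z^\times|^2+|z'^\times|^2=(1+o(1))(\lambda_1^2+\lambda_2^2)+o(1).$$

For bounded $\lambda_1,\lambda_2$ and $\rho\le\rho_0$, the conditions of flatness, smallness and typicality hold with $\mathbb P$-probability tending to one. By (2), $\rho$ ranges over an interval starting at zero. Its length is at most $\rho_0$, and is $(1+o(1))(2d\log d)^{-1/2}$ in probability. Using $\mathbb E[e^{C\delta};F\text{ flat}]\to1$ and dominated convergence, we obtain

$$E[Z;\Omega]\sim\frac{1}{\pi\sqrt{2d\log d}}\int_0^\infty\!\!\int_{-\infty}^\infty\lambda_1e^{-(\lambda_1^2+\lambda_2^2)/2}\,d\lambda_2\,d\lambda_1=\frac1{\sqrt{\pi d\log d}} . \tag{5}$$

*Step 4: the second moment.* Let $\tau,\tau'$ be distinct typical solutions. They are linearly independent, since otherwise the quadratic map $\Phi$ would vanish on their line and $Q(z)$ would be zero. The equation $\Phi(\tau')=0$ becomes

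$$z'^\times=\lambda Q(z)+2\alpha Q(z,z')+\beta Q(z'),\qquad\lambda=\alpha(\alpha-\rho)/\beta .$$

Here $|\alpha|,\beta\le\rho_0$. As in Step 3, on $\Omega$ the frame is flat and $GF$ is small. Smallness and (1) give $|z'^\times|\ge|\lambda|/2-1$.

Put $\Theta=(|z^+|^2+|z'^+|^2)/\sqrt N$. We have $J_\tau v=-\rho Q(z)$ and

$$J_\tau u=\lambda Q(z)+2(\alpha-\rho)Q(z,z')+\beta Q(z').$$

The first term is parallel to $J_\tau v$, so $\operatorname{vol}(J_\tau F)\le3\Theta^2|\tau||\tau-\tau'|$. Neither $\Theta$ nor the volume depends on the orthonormal basis of the plane. By symmetry, $\operatorname{vol}(J_{\tau'}F)\le3\Theta^2|\tau'||\tau-\tau'|$.

The absolute Jacobian is now $|\det J_\tau\det J_{\tau'}|$. By Cauchy–Schwarz and Lemma 4.3, formula (3) gives an upper bound when $V$ is the product of these two volumes. Under $\mathbb P$, the variable $\Theta$ has bounded moments and is independent of $F$. Hence

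$$E[Z(Z-1);\Omega]\le C\int e^{-c\lambda^2}\,\frac{|\tau'|\,|\tau-\tau'|^2}{\beta^2}\,d\rho\,d\alpha\,d\beta ,$$

where $\rho,|\alpha|,\beta\le\rho_0$. Now

$$|\tau'|\,|\tau-\tau'|=|(\alpha+i\beta)(\alpha-\rho+i\beta)|\le\beta(|\lambda|+4\rho_0),$$

so the integrand is at most $C(\lambda^2e^{-c\lambda^2}+\rho_0^2)/|\tau'|$. For the first term, use $|\tau'|\ge|\alpha|$ and $\int_0^\infty\lambda^2e^{-c\lambda^2}d\beta=C|\alpha(\alpha-\rho)|$. It contributes $O(\rho_0^3)$, and the second term contributes $O(\rho_0^4)$. Thus

$$E[Z(Z-1);\Omega]=O(\rho_0^3). \tag{6}$$

*Step 5: conclusion.* Outside an event of negligible probability, $\Omega$ holds and $\nu-1=Z$. The two probability estimates follow from (5), (6) and the inequalities $Z-\binom Z2\le\mathbf 1\{Z\ge1\}\le Z$.

For a typical solution on $\Omega$, every entry of $Kt$ is $1+o(1)$, so $\sum_wp(w)t_w=1+o(1)$. Therefore

$$\max_w|q(w)/p(w)-1|=(1+o(1))\,\rho d\|v\|_\infty+o(1).$$

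Restricting Step 3 to $\rho d\|v\|_\infty\le x$, for fixed $x\in(0,1)$, multiplies the right side of (5) by $x$. Together with (6), this proves the last assertion. □

## 5 Discussion

For binary variables, ambiguity is ten times as likely as Simpson's paradox is for an unrestricted table. It occurs only under monotone effects, which many epidemiological studies expect, and then it occurs half of the time. Both roots of the quadratic should therefore be examined in practice.

For large tables, the algebraic count is a poor guide. Proposition 2.2 allows up to $\binom{m+n-2}{m-1}$ populations, yet usually the true one is the only one. When there is a competitor it is usually unique, and its $(X,Y)$-margin is nearly correct. It still misstates some of the probabilities $p(w)$ by a proportion that does not tend to zero.

### 5.1 Extensions

Theorem 4.1 concerns the uniform prior, under which $W$ depends only weakly on each of $X$ and $Y$ separately. Priors that favour strong main effects may give different answers. Our proof uses the fact that additive tables have dimension $O(\sqrt d)$. It therefore does not cover a binary exposure with a covariate having many levels, or conditional independence with many strata. We leave these cases open.

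## References

[1] A. P. Armen and R. J. Evans. Towards characterising Bayesian network models under selection. arXiv:1811.05530, 2018.

[2] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields.* Wiley, 2009.

[3] S. Banach. Über homogene Polynome in $(L^2)$. *Studia Mathematica*, 7:36–44, 1938.

[4] R. B. Bapat. Mixed discriminants of positive semidefinite matrices. *Linear Algebra and its Applications*, 126:107–124, 1989.

[5] P. Breiding, S. Eggleston, and A. Rosana. Typical ranks of random order-three tensors. arXiv preprint, 2024.

[6] E. Carlen, E. H. Lieb, and M. Loss. An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 13:1–18, 2006.

[7] J. Dastidar, T. Weicht, and A. S. Wein. Improving the threshold for finding rank-1 matrices in a subspace. arXiv:2504.17947, 2025.

[8] A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? *Bulletin of the AMS*, 32:1–37, 1995.

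[9] R. J. Evans and V. Didelez. Recovering from selection bias using marginal structure in discrete models. In *UAI Workshop on Advances in Causal Inference*, 2015.

[10] H. Flenner, L. O'Carroll, and W. Vogel. *Joins and Intersections.* Springer, 1999.

[11] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.

[12] R. D. McKelvey and A. McLennan. The maximal number of regular totally mixed Nash equilibria. *Journal of Economic Theory*, 72:411–425, 1997.

[13] A. McLennan. The expected number of Nash equilibria of a normal form game. *Econometrica*, 73:141–174, 2005.

[14] V. D. Milman and G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces.* Springer, 1986.

[15] M. G. Pavlides and M. D. Perlman. How likely is Simpson's paradox? *The American Statistician*, 63(3):226–233, 2009.

[16] M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics*, 218:600–633, 2008.

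## A Proofs

We use twice the following consequence of concavity of the logarithm. If $\sum x_w=T$ and $0\le x_w\le\epsilon T$, then

$$\prod_w(1+x_w)\ge(1+\epsilon T)^{1/\epsilon}. \tag{7}$$

### A.1 Densities and Determinants

Let $\xi$ be a row of $G$, and let $h_F$ be the density of $F^\top\xi$. Put

$$\kappa=\sum_w|f_w|^4,\qquad\chi=\max_{|\theta|=1}\Big|\sum_w(\theta\cdot f_w)^3\Big| .$$

For a flat frame, $1/d\le\kappa\le2d^{-2/5}$ and $\chi\le\sqrt\kappa$. We write $\|\cdot\|$ for the Hilbert–Schmidt norm.

**Lemma A.1.** *Let $F$ be flat, $|s|\le d^{0.01}$ and $r=1+|s|$. Then*

$$\log\frac{h_F(s)}{\varphi(s)}=\frac34\kappa-\frac{k(k+1)}{2d}+O\big(\chi|s|r^2+\chi^2+\kappa|s|^2r^4+d^{-1/5}\kappa r^9\big).$$

*Given $F^\top\xi=s$, let $\mu$ and $I+\Delta$ be the mean and second moment matrix of the component of $\xi$ in $H\cap F^\perp$. Then $\Delta$ has operator norm $o(1)$, and*

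$$|\mu|=O(\sqrt\kappa\,r^2),\quad\|\Delta\|=O(|s|+\sqrt\kappa\,r^4),\quad\operatorname{tr}\Delta=|s|^2-k-1+O(\sqrt\kappa\,r^5).$$

*Proof.* Let $\eta_w+1$ be independent standard exponential variables. Put $g_w=(d^{-1/2},f_w)$ and $U=\sum\eta_wg_w$. Then $\sum g_wg_w^\top=I$, and $\xi$ is distributed as $\eta$ given $U_0=0$. By Stirling's formula, the density of $U_0$ at zero is $(2\pi)^{-1/2}\{1-1/(12d)+O(d^{-2})\}$.

For $\theta\in\mathbb R^{k+1}$, put $\zeta=(0,s)+i\theta$ and $\zeta_w=\zeta\cdot g_w$, with a bilinear dot product. Define

$$\psi_w=\frac{\zeta_w}{1-\zeta_w},\qquad\Psi(\theta)=e^{-\zeta\cdot(0,s)}\prod_w\frac{e^{-\zeta_w}}{1-\zeta_w},\qquad\langle f\rangle=\frac{\int f\Psi\,d\theta}{\int\Psi\,d\theta}.$$

By exponential tilting and Fourier inversion, the density of $U$ at $(0,s)$ is $(2\pi)^{-k-1}\int\Psi$, and

$$E[\xi\mid s]=\langle\psi\rangle,\qquad E[\xi\xi^\top\mid s]=I+\big\langle\operatorname{diag}(2\psi_w+\psi_w^2)+\psi\psi^\top\big\rangle. \tag{8}$$

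Since $|\operatorname{Re}\zeta_w|\le1/2$, inequality (7) with $\epsilon=2d^{-2/5}$ gives

$$|\Psi|\le Ce^{-|s|^2/2}(1+\epsilon|\theta|^2/4)^{-1/(2\epsilon)}.$$

The region $|\theta|>d^{0.01}$ therefore makes a negligible relative contribution. On its complement, $\Psi=e^{-(|s|^2+|\theta|^2)/2}e^\Lambda$, where $\Lambda=\sum_{j\ge3}\sigma_j/j$ and $\sigma_j=\sum_w\zeta_w^j$. Here $\Lambda=O(\sqrt\kappa|\zeta|^3)=o(1)$, and

$$e^\Lambda=1+\tfrac13\sigma_3+\tfrac14\sigma_4+\tfrac1{18}\sigma_3^2+O\big(d^{-1/5}\kappa(1+|\zeta|)^9\big).$$

We average this over a standard Gaussian $\theta$. Writing $\zeta=(i\theta_0,\zeta')$, we have

$$\sigma_3=d^{-1/2}\{(i\theta_0)^3+3i\theta_0\,\zeta'\cdot\zeta'\}+\sum_w(\zeta'\cdot f_w)^3 .$$

The first part is odd in $\theta_0$. So the mean of $\sigma_3$ is an odd cubic polynomial in $s$, with coefficients $O(\chi)$. The mean of $\frac14\sigma_4+\frac1{18}\sigma_3^2$ is an even polynomial of degree at most six, with coefficients $O(\kappa)$. Its value at $s=0$ is

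$$\frac34\Big(\kappa+\frac{2k+1}d\Big)-\frac{15+36k+9k^2}{18d}+O(\chi^2)=\frac34\kappa-\frac{k(k+1)}{2d}-\frac1{12d}+O(\chi^2).$$

Dividing by the density of $U_0$ and taking logarithms proves the first assertion.

The bound on $\Lambda$ also gives

$$\langle\zeta\rangle=(0,s)+O(\sqrt\kappa r^4),\qquad\langle\zeta\cdot\zeta\rangle=|s|^2-k-1+O(\sqrt\kappa r^5).$$

Now $\psi=(\zeta_w)_w+\psi'$ with $|\psi'|\le C\sqrt\kappa|\zeta|^2$, and projection onto $H\cap F^\perp$ annihilates $(\zeta_w)_w$. The diagonal matrix in (8) has entries $O(d^{-1/5}r)$ and norm $O(|s|+\sqrt\kappa r^4)$. This gives the bounds on $\mu$ and on the norms of $\Delta$.

Finally, $\sum_w\langle\psi_w\rangle=0$, because $\xi\in H$. Hence

$$E[|\xi|^2\mid s]=d+2\langle\psi\cdot\psi\rangle=d+2(|s|^2-k-1)+O(\sqrt\kappa r^5).$$

Subtracting $|s|^2$ and the dimension $d-1-k$ gives the trace. □

The upper bound in the next lemma is analogous to the inequality for permanents in [6].

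**Lemma A.2.** *Let $A$ be an $N\times j$ matrix with independent rows, having means $\mu_i$ and covariances $\Sigma_i$. Let $B$ be a fixed $N\times j$ matrix with orthonormal columns. For $\epsilon>0$, put $\Sigma_i'=\Sigma_i+(1+1/\epsilon)\mu_i\mu_i^\top$. Then*

$$\min_{|I|=j}\prod_{i\in I}(\det\Sigma_i)^{1/j}\ \le\ \frac{E\det(B^\top A)^2}{j!}\ \le\ (1+\epsilon)^{N-j}\max_{|I|=j}\prod_{i\in I}\frac{\|\Sigma_i'\|}{\sqrt j}.$$

*Proof.* By Cauchy–Binet, $\det B^\top A=\sum_I\det B_I\det A_I$ and $\sum_I(\det B_I)^2=1$. Let $\mathcal D$ be the mixed discriminant, the symmetric multilinear form with $\mathcal D(\Sigma,\dots,\Sigma)=\det\Sigma$. For centred rows, $E(\det A_I)^2=j!\,\mathcal D(\Sigma_i:i\in I)$.

Expand each row into its mean and its centred part. Terms involving different sets of centred rows are orthogonal. Keeping only the sets of size $j$ gives the lower bound, by Alexandrov's inequality $\mathcal D(\Sigma_1,\dots,\Sigma_j)\ge\prod(\det\Sigma_i)^{1/j}$ for positive semidefinite matrices (see [4]).

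For the upper bound, $\det B^\top A$ is a multilinear form in the vectors $(1,A_i)$. Its mean square is therefore increasing in each of their second moment matrices. The $i$th of these is at most the block diagonal matrix $\operatorname{diag}(1+\epsilon,\Sigma_i')$. After this replacement the cross terms vanish, leaving

$$(1+\epsilon)^{N-j}\,j!\sum_I(\det B_I)^2\,\mathcal D(\Sigma_i':i\in I).$$

A symmetric multilinear form on a Euclidean space attains its norm at equal arguments [3]. Since $|\det\Sigma|\le(\|\Sigma\|/\sqrt j)^j$, we have $\mathcal D(\Sigma_1',\dots,\Sigma_j')\le\prod(\|\Sigma_i'\|/\sqrt j)$. □

*Proof of Lemma 4.3.* Put

$$\delta=|d\kappa-k(k+2)|+d^{0.9}\kappa+d^{0.8}\chi ,$$

so that $\delta\ge d^{-0.1}$. For the density, sum the expansion of Lemma A.1 over the $N=d+O(\sqrt d)$ rows, using $\sum|s_i|\le Cd^{0.76}$. The main term is $\frac34k(k+2)-\frac12k(k+1)=k+k^2/4$, and the errors are $O(\delta)$.

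For the determinant, write $J_\tau=TG$, where $Tz'=z'^\times-2Q(G\tau,z')$. Given $GF=S$, the map $T$ is fixed. By (1), $TT^\top-I$ is positive semidefinite, with trace at most $4(N-l)|G\tau|^2/N=O(d^{-0.38})$.

Let $\Pi$ be an orthonormal basis of $H\cap F^\perp$. Let $B_0$ consist of $l-k$ orthonormal tables in $\mathcal I$ orthogonal to $J_\tau F$. Then

$$|\det J_\tau|=\operatorname{vol}(J_\tau F)\,|\det(B_0^\top TG\Pi)|.$$

Orthonormalizing the columns of $T^\top B_0$ changes the last determinant by a factor $1+O(d^{-0.38})$.

Apply Lemma A.2 to the conditional law of $A=G\Pi$, with $j=l-k$ and $\epsilon=d^{1/4}\kappa$. Then $(N-j)\epsilon=O(\delta)$ and $|\mu_i|^2/\epsilon=O(d^{-0.2})$. If a symmetric matrix $Y$ has operator norm at most $1/2$, then both $j^{-1}\log\det(I+Y)$ and $\log(\|I+Y\|/\sqrt j)$ equal $\{\operatorname{tr}Y+O(\|Y\|^2)\}/j$. By Lemma A.1, each factor in either product is therefore

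$$\exp\big[\{-k-1+O(|s_i|^2+d^{-0.1})\}/j\big].$$

This proves the determinant formula.

It remains to consider a uniformly random frame. Its Gaussian representation shows that it is flat with probability tending to one, and that $d\kappa\to k(k+2)\le8$ in probability. A $b$-Lipschitz function of the frame deviates from its median by more than $x$ with probability at most $Ce^{-cdx^2/b^2}$ [14].

On flat frames $\sqrt\kappa$ is $2d^{-1/5}$-Lipschitz. Applying concentration to a Lipschitz extension gives

$$\mathbb P(F\text{ flat},\ \kappa>x)\le C\exp(-cd^{1.4}x)\qquad(x\ge9/d).$$

When $\kappa>9/d$ we have $\delta\le Cd^{1.3}\kappa$, so these frames contribute $o(1)$ to $\mathbb E[e^{C\delta};F\text{ flat}]$.

On the convex set $\{\kappa\le9/d\}$, each coefficient of the cubic form defining $\chi$ is odd and $Cd^{-1/2}$-Lipschitz. An odd Lipschitz extension has median zero, so $\mathbb P(\kappa\le9/d,\ \chi>x)\le Ce^{-cd^2x^2}$. On this set, therefore, $\delta\to0$ in probability and all its exponential moments are bounded. □

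### A.2 Tables of Low Rank

The following proof separates the large and small coordinates of a vector, in the spirit of [16].

*Proof of Lemma 4.2.* The rows of $G$ are centred, with covariance $\frac d{d+1}I$ on $H$, and the operator norm of $G$ is at most $d^2$. By Cauchy–Binet,

$$E\det(I+G^\top G)\le\sum_j\binom Nj\binom lj j!\le l!\,N^{N-l}\sum_i\frac{N^i}{(i!)^2}\le l!\,e^{CL}.$$

We may therefore restrict to $\det(I+G^\top G)\le l!\,e^{CL}$, at a cost of $e^{-2L}$ in probability.

Let $\mathcal B$ be a set of pairs $(v,z)$ with $|v|=1$. Let $\mathcal B'$ consist of the pairs within $1/d$ of a member of $\mathcal B$ in both components. We claim that, under the determinant restriction,

$$P\big(\exists v:\ \operatorname{rank}Gv\le6,\ (v,Gv)\in\mathcal B\big)\le e^{CL}\,\mathbb E\sup_{z:\,(v,z)\in\mathcal B'}\prod_i\sqrt{2\pi}\,h_v(z_i), \tag{9}$$

where an empty supremum is zero.

Put $\varepsilon=d^{-4}$. The tables of rank at most six and norm at most $d^2$ have an $(\varepsilon/d)$-net of size $e^{CL}$. Suppose that $v_0$ is as in (9), and consider the ellipsoid

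$$\{v\in H:\ |v-v_0|^2+|G(v-v_0)|^2\le\varepsilon^2\}.$$

Its volume is at least $\omega_l\varepsilon^l(l!)^{-1/2}e^{-CL}$, where $\omega_l$ is the volume of the unit ball. Each of its points has three properties: $\big||v|-1\big|\le\varepsilon$; the table $Gv$ is within $\varepsilon(1+1/d)$ of the net; and $(v,Gv)/|v|\in\mathcal B'$.

The expected volume of the set of all $v$ with these properties is at most

$$e^{CL}\,\omega_N\varepsilon^N\,|\mathbb S^{l-1}|\ \mathbb E\sup_{z:\,(v,z)\in\mathcal B'}\prod_ih_v(z_i).$$

Since $\omega_N\varepsilon^N\le\omega_l\varepsilon^l$ and $|\mathbb S^{l-1}|\sqrt{l!}\le d^C(2\pi)^{N/2}$, Markov's inequality gives (9).

*Large coordinates of $v$.* Call $w$ large if $|v_w|>d^{-1/4}$. There are at most $\sqrt d$ large coordinates. Let $\sigma$ be the sum of their squares.

A log-concave density on the line is bounded by the reciprocal of its standard deviation [11]. Hence $\sqrt{2\pi}\|h_v\|_\infty\le3$ for every $v$. For $\sigma\le0.99$ we claim that

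$$\sqrt{2\pi}\,\|h_v\|_\infty\le(1-\sigma)^{-1/2}\exp(-c\sigma+Cd^{-1/2}). \tag{10}$$

Use the vectors $g_w$ of Lemma A.1, and let $\Gamma=\sum_{w\text{ large}}g_wg_w^\top$. This matrix has an eigenvalue at least $\sigma$, and trace at most $\sigma+d^{-1/2}$. Put $T=\theta^\top(I-\Gamma)\theta$. By Fourier inversion, and (7) applied to the other coordinates with $\epsilon=Cd^{-1/2}$,

$$\sqrt{2\pi}\,\|h_v\|_\infty\le\frac{1+O(1/d)}{2\pi}\int_{\mathbb R^2}(1+\theta^\top\Gamma\theta)^{-1/2}(1+\epsilon T)^{-1/(2\epsilon)}\,d\theta .$$

The second factor integrates to $2\pi\det(I-\Gamma)^{-1/2}/(1-2\epsilon)$. After normalization it is a density bounded below on the unit disc, so the first factor has mean at most $1-c\sigma$. As $\det(I-\Gamma)\ge1-\operatorname{tr}\Gamma$, this proves (10).

The sum of squares of $j=\lfloor\sqrt d\rfloor$ fixed coordinates of a uniform $v$ is at most its squared projection on a $j$-dimensional subspace of $H$. That projection has a $\mathrm{Beta}(j/2,(l-j)/2)$ law. A union bound gives

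$$\mathbb P(\sigma\ge x)\le e^{CL}(1-x)^{N/2}\qquad(0\le x\le0.99).$$

Apply (10) on intervals of length $1/d$, and the bound $3$ when $\sigma>0.99$. This gives

$$\mathbb E\big[(\sqrt{2\pi}\|h_v\|_\infty)^N;\ \sigma\ge x\big]\le e^{CL-cdx}.$$

By (9), for a large enough $C_1$, vectors with $\|v\|_\infty^2>C_1L/d$ are excluded with probability at least $1-e^{-2L}$.

*The size of $z$.* Suppose now that $\|v\|_\infty^2\le CL/d$. Then $v$ is flat and $\kappa\le CL/d$. For $|s|\le1$, Lemma A.1 gives

$$\log\{\sqrt{2\pi}h_v(s)\}=-s^2/2+O(\sqrt\kappa|s|+\kappa).$$

By log-concavity, the left side is at most $C\kappa-\frac14\min(s^2,|s|)$ for every $s$. Put $D(z)=\sum_i\min(z_i^2,|z_i|)$. The product in (9) is then at most $\exp\{CL-D(z)/4\}$. So $D(Gv)\le CL$ for all the vectors in the lemma, outside a further event of probability $e^{-2L}$. Let $\Omega$ be the event that none of the three exceptions occurs.

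The entries of $z$ with $|z_i|\le1$ form a table of norm at most $C\sqrt L$. The remaining entries have absolute sum at most $CL$. Each coordinate table has additive part of norm $\sqrt{(N-l)/N}\le Cd^{-1/4}$. It follows that $|z^+|\le Cd^{1/4}\log d$, and then that $\|z^+\|_\infty\le C\log d$.

Under the additional hypothesis,

$$|z|^2\le(1+\|z\|_\infty)D(z)\le CL\,(\log d+d^{-2/5}|z|).$$

Hence $|z|\le Cd^{1/4}\log d$, and therefore $\|z\|_\infty\le C\log d$. □
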